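# Certifying the Robustness Radius for Randomized Smoothing at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing (RS) certifies the robustness radius of a deep neural network (DNN) by evaluating it on many noisy copies of an input, and using fewer copies shrinks the radius. This trade-off has been quantified for the standard Monte Carlo procedure, which leaves open how much of it is unavoidable. We answer this question to first order in the exponent. Certifying radius $R$ under Gaussian noise of level $\sigma$ in dimension $d$ takes $e^{(1+o(1))C}$ forward passes, where $C=\frac d2\ln(1+\frac{R^2}{\sigma^2d})$ is the Shannon capacity of the noise. Access to the weights improves the exponent of the running time by exactly the factor by which circuit satisfiability can be improved over exhaustive search. Under the Strong Exponential Time Hypothesis there is no improvement, even for ReLU networks with one hidden layer, and the cost cannot be shared across a dataset. The capacity law also holds for Gaussian and Laplace noise under every $\ell_p$ norm, and for discrete $\ell_0$ smoothing.

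## 1 Introduction

DNNs are used in safety-critical systems, although small input perturbations can change their predictions. Randomized smoothing [2] addresses this by taking a majority vote over noisy inputs, which yields a certified robustness radius. Its main drawback is cost. Assessing a model on $m$ points from its operational design domain, with $n$ samples each, takes $mn$ forward passes.

Seferis, Kollias and Cheng [1] studied what is lost when $n$ is reduced. They derived approximate formulas for the gap to the ideal radius at $n=\infty$, and observed that saving one or two orders of magnitude commonly costs about 20% of the radius. Their analysis concerns one procedure: independent samples followed by a Clopper–Pearson bound. An assessor could also sample from another distribution, query adaptively, analyze the weights, or share work between points. Can any of these recover the lost radius?

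In this paper, we determine the best trade-off available to any such method. The idea is to regard the smoothing noise as a communication channel from the attacker to the network. A perturbation of norm $R$ can select any of about $e^C$ messages, where

$$C=\frac d2\ln\Big(1+\frac{R^2}{\sigma^2d}\Big). \tag{1}$$

A network can be built to fail on a single message, so a certifier has to exclude all of them. We show that this amount of work also suffices to match the ideal radius of every classifier.

Our contributions are the following.

- **Forward passes.** A new certifier uses $e^{(1+o(1))C}$ forward passes, and no black-box certifier has a smaller exponent (Thm. 4.2).
- **Access to the weights.** Our main result is that the optimal white-box exponent equals that of circuit satisfiability. This equivalence is unconditional. Under the Strong Exponential Time Hypothesis (SETH), the exponent $C$ is optimal already for one hidden layer (Thm. 4.5).
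- **Datasets.** Under SETH, time $m\,e^{(1-\eta)C}$ cannot guarantee a certified accuracy noticeably above the permitted error rate (Thm. 4.6).
- **Other schemes.** The point-wise law extends to other noise distributions and threat models, each with its own capacity (Thm. 4.7).

## 2 Related Work

Cohen et al. [2] noted that their procedure certifies at most $\sigma\Phi^{-1}(\alpha^{1/n})\sim\sigma\sqrt{2\ln n}$ at error rate $\alpha$. Input-specific and sequential sampling [3, 4, 5] spend fewer samples on easy points. Like [1], these works study estimators of the vote probability. Surrogate methods [6, 7] are faster, but their guarantees rest on calibration over a population of inputs.

Other certificates use derivatives [8] or additional noise distributions [9, 10]. Our certifier shares with [9, 10] the idea of sampling from a distribution other than the smoothing noise. Our aim is to minimize the cost of the ideal radius, whereas theirs is to enlarge that radius.

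For networks without smoothing, verification is NP-complete [11] and hard to approximate [12], and it stays hard under parameter noise [13]. These results do not give the cost of a smoothed certificate as a function of $R/\sigma$. To our knowledge, neither the capacity law nor a tight white-box bound for RS has been published.

Our tools are classical. We use random spherical codes [14] on blocks of logarithmic length, as in concatenated coding [15]. The choice of sampling distribution comes from converse coding theorems [16, 17]. We also use truncated importance sampling [18], approximation of networks through sinusoids [19], and counting by hashing [20]. Codes and hidden triggers have appeared before in hardness results on robustness [21, 22].

## 3 Preliminaries: Randomized Smoothing and Its Certifiers

Let $f:\mathbb R^d\to\{1,\dots,K\}$ be measurable. The smoothed classifier $g_\sigma(x)$ returns the most probable value of $f(x+z)$ for $z\sim N(0,\sigma^2I)$. For a class $A$, put

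$$p_A=\mathbb P[f(x+z)=A],\qquad R_\infty=\sigma\Phi^{-1}(p_A).$$

We call $x$ *robust* at radius $R$ if $A$ is the unique most probable class at every $x+\delta$ with $\|\delta\|_2\le R$. This holds whenever $R<R_\infty$ [2].

Fix a rational tolerance $\varepsilon\in(0,1/8]$. A *certifier for radius $R$* is a randomized procedure that receives $(f,x,A)$ and has two properties.

- **Soundness.** If $x$ is not robust at radius $R$, it accepts with probability at most $\alpha$.
- **Completeness.** If $R_\infty\ge R+10\varepsilon\sigma$, it accepts with probability at least $1-\alpha$.

Unless stated otherwise, $\alpha=1/3$. Our lower bounds use completeness only for constant classifiers.

A *black-box* certifier evaluates $f$ at adaptively chosen points. A *white-box* certifier receives $f$ as a ReLU network with rational weights, and $x$ as a rational vector. We write $s\ge d$ for their total bit length. After rescaling, we take $\sigma=1$ and use the notation

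$$r=R/\sigma,\qquad \kappa=r^2/d,\qquad c=\tfrac12\ln(1+\kappa),\qquad C=cd.$$

Let $\omega_{\rm sat}\in[0,1]$ be the infimum of all $\omega$ such that satisfiability of Boolean circuits with $N$ inputs and size $s$ can be decided with bounded error in time $2^{\omega N}\mathrm{poly}(s)$. We use the randomized form of SETH [23]: for every $\eta>0$ there is a $k$ such that $k$-SAT has no bounded-error algorithm running in time $O(2^{(1-\eta)N})$. SETH implies $\omega_{\rm sat}=1$.

Finally, a uniform unit vector $u\in\mathbb R^d$ and a fixed $y\ne0$ satisfy

$$\mathbb P[\angle(u,y)\le\vartheta]\le(\sin\vartheta)^{d-1},\qquad 0\le\vartheta\le\pi/2. \tag{2}$$

Indeed, the cap lies in a ball of radius $\sin\vartheta$, and surface area is monotone for convex bodies.

## 4 The Cost of a Robustness Radius

### 4.1 The General Approach

The standard procedure shows that $1-p_A$ is below about $e^{-r^2/2}$, which takes about $e^{r^2/2}$ samples. We estimate a truncated version of $1-p_A$ instead. It is cheaper to estimate, and every successful attack still forces it to be large.

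Let $S$ be the set of allowed perturbations. Let $P_\delta$, with density $p_\delta$, be the law of $x+\delta+z$. Suppose that $\beta>0$, $M\ge1$, and a distribution $Q$ with positive density $q$ satisfy the following for all $\delta\in S$.

- **(T)** Every set $W$ with $P_\delta(W)\ge\frac12-2\varepsilon$ has $P_0(W)\ge\beta$.
- **(Q)** $P_\delta[p_\delta>Mq]\le\varepsilon$.

**Algorithm 1: Certification by truncated importance sampling**

1. Set $\theta=\beta M/\varepsilon$ and $n=\lceil2M\varepsilon^{-3}\ln(1/\alpha)\rceil$.
2. Perform $n$ independent trials. In each, draw $y\sim Q$. If $f(y)\ne A$, record an alarm with probability $\min\{1,\,p_0(y)/(\theta q(y))\}$.
3. Accept if there are fewer than $(1-\varepsilon)\varepsilon n/M$ alarms.

**Lemma 4.1.** *Let $\rho$ be the alarm probability of one trial.*

1. *If $P_\delta[f\ne A]\ge\frac12$ for some $\delta\in S$, then $\rho\ge\varepsilon/M$, and Algo. 1 accepts with probability at most $\alpha$.*
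2. *If $1-p_A\le(1-2\varepsilon)\beta$, then $\rho\le(1-2\varepsilon)\varepsilon/M$, and Algo. 1 accepts with probability at least $1-\alpha$.*

*Proof.* Split $\{f\ne A\}$ into $W_1$, where $p_0\le\theta q$, and the remainder $W_2$. Then

$$\rho=P_0(W_1)/\theta+Q(W_2).$$

In the first case, either $P_\delta(W_1)\ge\frac12-2\varepsilon$ or $P_\delta(W_2)\ge2\varepsilon$. The former gives $\rho\ge\beta/\theta=\varepsilon/M$ by (T). The latter gives, by (Q),

$$\rho\ge Q(W_2)\ge\frac1M P_\delta\big(W_2\cap\{p_\delta\le Mq\}\big)\ge\frac\varepsilon M.$$

In the second case, $\rho\le(1-p_A)/\theta\le(1-2\varepsilon)\varepsilon/M$.

Put $\mu=\varepsilon n/M$. The mean alarm count is at least $\mu$ in the first case and at most $(1-2\varepsilon)\mu$ in the second. The Chernoff and Bernstein inequalities bound the respective errors by $e^{-\varepsilon^2\mu/2}\le\alpha$. ∎

### 4.2 The Impact of the Sample Budget on Robustness Radius

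**Theorem 4.2.** *Let $d\ge2$ and $r>1$.*

1. *With $Q=N(x,(1+\kappa)I)$, Algo. 1 gives a certifier that uses*
$$n=\Big\lceil2\varepsilon^{-3}\ln(1/\alpha)\,\exp\big(C+2\sqrt{C\ln(1/\varepsilon)}\big)\Big\rceil$$
*forward passes.*
2. *Every black-box certifier with $\alpha\le1/3$ needs at least $\frac13e^{\lambda C}$ forward passes, where*
$$\lambda=\frac{(1-1/d)(1-1/r)^2}{1+3/\sqrt d}.$$

*For fixed $\varepsilon$ and $\alpha\le 1/3$, the optimal number is therefore $e^{(1+o(1))C}$ as $r,d\to\infty$.*

*Proof.* **[Upper bound]** By the Neyman–Pearson lemma [2], (T) holds with $\beta=\Phi(-r-u)$, where $u=\Phi^{-1}(\frac12+2\varepsilon)\le6\varepsilon$. The derivative of $-\ln\Phi(-t)$ exceeds $3/4$ for $t\ge0$. Hence $R_\infty\ge r+10\varepsilon$ implies

$$1-p_A\le e^{-3\varepsilon}\beta\le(1-2\varepsilon)\beta.$$

To verify (Q), put $a_i=\delta_i/(1+\kappa)$ and $b=\kappa/(2(1+\kappa))$. Direct calculation gives

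$$\ln\frac{p_\delta}{q}(x+\delta+z)=C+\frac{\|\delta\|^2-r^2}{2(1+\kappa)}+\sum_{i=1}^d\big(a_iz_i-b(z_i^2-1)\big).$$

The middle term is nonpositive. For $t\ge0$,

$$\mathbb E\,e^{t(a_iz_i-b(z_i^2-1))}=\frac{e^{tb}}{\sqrt{1+2tb}}\exp\frac{t^2a_i^2}{2(1+2tb)}\le e^{t^2(a_i^2+2b^2)/2}.$$

Moreover,

$$\sum_i(a_i^2+2b^2)\le\frac d2\big(1-(1+\kappa)^{-2}\big)\le2C.$$

The log-ratio therefore exceeds $C+v$ with probability at most $e^{-v^2/(4C)}$. So (Q) holds with $\ln M=C+2\sqrt{C\ln(1/\varepsilon)}$. A point that is not robust satisfies the first condition of Lemma 4.1, which completes this part.

**[Lower bound]** Define $\vartheta\in(0,\pi/2)$ by $\cot^2\vartheta=(r-1)^2/(d+3\sqrt d)$. For a unit vector $u$, let $f_u$ output a class $B\neq A$ on the cone $\{y\ne x:\angle(y-x,u)\le\vartheta\}$, and $A$ elsewhere.

The point $x+ru+z$ lies in this cone if $\langle z,u\rangle\ge-1$ and the component of $z$ orthogonal to $u$ has squared norm at most $d+3\sqrt d$. These events are independent. By Chebyshev's inequality, their joint probability is at least $\frac79\Phi(1)>\frac12$. Thus $x$ is not robust for $f_u$.

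Draw $u$ uniformly, and run the certifier with the same coins on $f_u$ and on the constant classifier $A$. The runs agree unless a query of the constant run lies in the cone. Those queries are independent of $u$, so Eq. (2) gives $n(\sin\vartheta)^{d-1}\ge\frac23-\frac13$. Consequently,

$$\ln(3n)\ge\frac{d-1}2\ln\Big(1+\frac{(r-1)^2}{d+3\sqrt d}\Big)\ge\lambda C,$$

where the last step uses concavity of the logarithm. ∎

**(Remark)** To output a radius, test all multiples of $\varepsilon$ up to $r$, divide $\alpha$ among the tests, and return the largest accepted value. Since $r^2\le2Ce^{2C/d}$, this costs a factor $e^{o(C)}$. Thus $n$ forward passes certify at least $\min\{R_\infty-11\varepsilon\sigma,\ R^*(n,d)\}$ for every classifier, with the ceiling

$$R^*(n,d)=\sigma\sqrt{d\,\big(n^{(2+o(1))/d}-1\big)},\qquad n,d\to\infty. \tag{3}$$

By the lower bound, the constant 2 cannot be increased. For $\ln n=o(d)$, the ceiling is $(1+o(1))\sigma\sqrt{2\ln n}$.

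### 4.3 The Impact of Access to the Weights

The cone above is easy to spot once the weights are visible. For a white-box bound, we let the perturbation transmit an assignment of a Boolean formula, and let the network decode and check it. From now on, $\kappa>0$ is a fixed rational number and $d\to\infty$.

Given $T\ge1$ and *score functions* $(h_a)_{a\in\{0,1\}^\ell}$, we say that $y$ *spells* $a$ if

$$h_a(y)\in[1,T]\qquad\text{and}\qquad h_{a'}(y)\in[-T,0]\ \text{ for all }a'\ne a.$$

**Lemma 4.3.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $b$, with $\ell=\lfloor(1-\eta)cb/\ln2\rfloor$ and $T=b^3$. In time $\mathrm{poly}(2^\ell)$ one can draw rational vectors $\delta_a\in\mathbb R^b$ and rational affine scores $h_a$ such that, for each fixed $a$,*

$$\mathbb P\big[\,\|\delta_a\|^2\le\kappa b\ \text{ and }\ \delta_a+z\text{ spells }a\,\big]\ge1-e^{-\gamma b}.$$

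*The probability is over the draw and $z\sim N(0,I_b)$.*

*Proof.* Draw the $\delta_a$ independently and uniformly from the sphere of radius $\sqrt{\kappa b}$. For a small rational $\xi>0$, put

$$h_a(y)=\langle\delta_a,y\rangle-(1-\xi)\kappa b.$$

Fix $a$ and let $y=\delta_a+z$. Except with probability $e^{-\Omega(b)}$,

$$\langle\delta_a,y\rangle\ge(1-\xi/2)\kappa b,\qquad \|y\|^2\le(1+\xi)(1+\kappa)b.$$

On this event, $h_a(y)\ge2$ and all scores are $O(b)$.

For $a'\ne a$, the vector $\delta_{a'}$ is independent of $(\delta_a,z)$. If $h_{a'}(y)>-1$, then

$$\cos\angle(\delta_{a'},y)\ge(1-2\xi)\sqrt{\frac{\kappa}{(1+\xi)(1+\kappa)}}.$$

As $\xi\to0$, the corresponding squared sine tends to $1/(1+\kappa)=e^{-2c}$. For small $\xi$, Eq. (2) therefore bounds the probability by $e^{-(1-\eta/2)cb}$. A union bound over $2^\ell\le e^{(1-\eta)cb}$ indices leaves a failure probability of $e^{-\Omega(b)}$.

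Finally, replace each $\delta_a$ by a rational vector of no larger norm within distance $1/b$. Such vectors can be generated from $\mathrm{poly}(b)$ random bits, with exponentially small total failure probability. On the event above, the scores change by $O(b^{-1/2})<1$. ∎

**Lemma 4.4.** *Let $F$ be a Boolean circuit whose variables are partitioned into blocks. Suppose a rational affine score $h_{j,a}$ is given for every block $j$ and every assignment $a$ of that block. In time polynomial in $T$ and the size of these data, one can build a ReLU classifier $f$ with classes $A,B$ such that:*

1. *if $F$ is unsatisfiable, then $f(y)=A$ for all $y$;*
2. *if $y$ spells a satisfying assignment, block by block, then $f(y)=B$.*

*If $F$ is a $k$-CNF formula with $k\ge2$ fixed, one hidden layer suffices.*

*Proof.* We treat the two cases separately.

**[Case 1: circuits]** For each score $h$, compute

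$$u=\min\{1,\max\{0,3h-1\}\},\qquad v=\max\{0,\min\{3h,3-3h\}\}.$$

Give variable $i$ of block $j$ the value $\min\{1,\sum_{a:a_i=1}u_{j,a}\}$. Evaluate $F$ using $1-t$ for negation and the minimum for conjunction, obtaining $\tilde F\in[0,1]$. Output $B$ exactly when $\tilde F-\sum_{j,a}v_{j,a}>\frac12$.

If the output is $B$, every $v$ is below 1, so no score lies in $[\frac13,\frac23]$. All values are then Boolean, and they satisfy $F$. This proves the first property. If $y$ spells a satisfying assignment, then $\tilde F=1$ and every $v$ vanishes, which proves the second.

**[Case 2: one hidden layer]** Let $J$ be the total number of scores and put $\tau=(2J)^{-k}$. For an integer $D$, define

$$u(h)=\mathbb P\Big[\mathrm{Bin}\Big(D,\frac{1+\sin\phi}2\Big)>\frac D2\Big],\qquad \phi=\frac{h-1/2}{2T}.$$

This is a trigonometric polynomial in $\phi$ of degree at most $D$, with rational coefficients and values in $[0,1]$. For $h\in[-T,0]\cup[1,T]$, we have $|\phi|\le1$ and $|\sin\phi|\ge1/(8T)$. By Hoeffding's inequality, $u$ is within $\xi=e^{-D/(128T^2)}$ of 0 on the first interval, and within $\xi$ of 1 on the second.

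Write $u_{j,a}=u(h_{j,a}(y))$, and let $j(l)$ be the block of a literal $l$. Define the penalty

$$E(y)=\sum_j\Big(1-\sum_au_{j,a}\Big)^2+\sum_{\text{clauses}}\ \prod_{l\in\text{clause}}\ \sum_{a\text{ falsifying }l}u_{j(l),a}.$$

Suppose $F$ is unsatisfiable. If some block has $\sum_au_{j,a}\le\frac12$, then $E\ge\frac14\ge\tau$. Otherwise each block has an assignment with $u_{j,a}\ge1/(2J)$. Together these assignments falsify a clause, whose term is at least $\tau$. Hence $E\ge\tau$ everywhere.

Suppose instead that $y$ spells a satisfying assignment. Each clause then has a factor of at most $J\xi$, so

$$E(y)\le J(J\xi)^2+|F|\,J^k\xi\le\tau/4$$

for a suitable $D=O(T^2\ln(J|F|))$.

It remains to implement $E$. Each product involves at most $k$ of the $u_{j,a}$, and the Fourier coefficients of $u$ have modulus at most 1. Expanding gives

$$E(y)=\sum_{i=1}^I\psi_i(\Lambda_i(y)).$$

Here $I$ is polynomially bounded, each $\Lambda_i$ is a rational affine function, and each $\psi_i$ is a combination of $\sin$ and $\cos$ with polynomially bounded rational coefficients. Whenever $y$ spells an assignment, $|\Lambda_i(y)|\le kD$.

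Choose rational piecewise linear functions $\tilde\psi_i$ with polynomially many pieces such that

$$\tilde\psi_i\ge\psi_i\ \text{ on }\mathbb R,\qquad \tilde\psi_i\le\psi_i+\frac{\tau}{4I}\ \text{ on }[-kD,kD].$$

To obtain them, interpolate slightly above $\psi_i$ on a fine grid, and rise steeply to a constant upper bound outside the interval. Each $\tilde\psi_i$ is a constant plus a linear combination of ReLUs. Thus $\tilde E=\sum_i\tilde\psi_i\circ\Lambda_i$ has one hidden layer.

Output $B$ exactly when $\tilde E<3\tau/4$. If $F$ is unsatisfiable, $\tilde E\ge\tau$ everywhere. If $y$ spells a satisfying assignment, $\tilde E(y)\le\tau/2$. ∎

Let $\omega_{\rm cert}$ be the infimum of all $\omega$ such that some white-box certifier for radius $\sigma\sqrt{\kappa d}$ runs in time $e^{\omega C}\mathrm{poly}(s)$.

**Theorem 4.5.** *For every rational $\kappa>0$:*

1. *$\omega_{\rm cert}=\omega_{\rm sat}$.*
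2. *Under SETH, no white-box certifier runs in time $e^{\omega C}\mathrm{poly}(s)$ with $\omega<1$, even if it only has to handle ReLU networks with one hidden layer.*

*Proof.* **[From certification to satisfiability]** Let $F$ have $N$ variables, and fix $\eta\in(0,1)$. Apply Lemma 4.3 with $b=\lceil2\gamma^{-1}\ln N\rceil$, so that $2^\ell=\mathrm{poly}(N)$. Split the variables into $L=\lceil N/\ell\rceil$ blocks, padding the last with unused variables. Give each block its own $b$ coordinates. Then $d=Lb$ and

$$C=(1+o(1))\frac{N\ln2}{1-\eta}. \tag{4}$$

Build $f$ by Lemma 4.4, in polynomial time, and run the certifier on $(f,0,A)$.

If $F$ is unsatisfiable, $f$ is constant for every draw of the code. The certifier accepts with probability at least $2/3$.

Otherwise, fix a satisfying assignment and let $\delta$ be the concatenation of its codewords. The event of Lemma 4.3 fails in some block with probability at most $Le^{-\gamma b}\le1/N$. By Markov's inequality, with probability at least $1-4/N$ over the code, its failure probability over the noise is at most $1/4$. For such a code, $\|\delta\|^2\le\kappa d$ and $\mathbb P[f(\delta+z)=B]\ge3/4$. The certifier therefore accepts with probability at most $1/3+4/N$.

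Constantly many repetitions decide satisfiability. By Eq. (4), a certifier with exponent $\omega$ gives running time $2^{(\omega/(1-\eta)+o(1))N}\mathrm{poly}(|F|)$. Letting $\eta\to0$ yields $\omega_{\rm sat}\le\omega_{\rm cert}$.

For a $k$-CNF formula, the network has one hidden layer and $k$ affects only the polynomial factor. If $\omega<1$, any $\eta<1-\omega$ then contradicts SETH. This proves the second claim.

**[From satisfiability to certification]** Round the value $M=e^{C+o(C)}$ from Thm. 4.2 up to a power of two, $M=2^N$. Condition (Q) remains true.

One trial of Algo. 1 can be simulated by a Boolean circuit $G$ of size $\mathrm{poly}(s)$ on uniform random bits, whose alarm probability $\rho'$ satisfies

$$|\rho'-\rho|\le\varepsilon^2/(4M).$$

To see this, note that under each activation pattern, every pre-activation and every difference of output scores is affine. Hence $f$ is constant on the cells of an arrangement of at most $2^{\mathrm{poly}(s)}$ hyperplanes. A sample from $Q$ lies within distance $\xi$ of a given hyperplane with probability at most $\xi$. Generating it to $\mathrm{poly}(s)$ bits therefore preserves its label, up to the required error. The remaining quantities in a trial can be computed to that precision in polynomial time.

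Let $H$ be a uniformly random affine map over $\mathbb F_2$ from $\{0,1\}^N$ to the inputs of $G$. Its values are uniform and pairwise independent. The number $X$ of satisfying inputs of $G\circ H$ thus has $\mathbb EX=M\rho'$ and $\mathbb EX^2\le M\rho'+(M\rho')^2$. The first and second moment bounds give

$$\frac{M\rho'}{1+M\rho'}\le\mathbb P[G\circ H\text{ is satisfiable}]\le M\rho'.$$

By Lemma 4.1, this probability is at least $\varepsilon-\frac54\varepsilon^2$ if $x$ is not robust. It is at most $\varepsilon-\frac74\varepsilon^2$ if $R_\infty\ge r+10\varepsilon$. Constantly many calls to a satisfiability algorithm on $N$ inputs distinguish these cases. An algorithm with exponent $\omega$ therefore gives a certifier with running time $M^\omega\mathrm{poly}(s)$, so $\omega_{\rm cert}\le\omega_{\rm sat}$. ∎

**(Remark)** As $\kappa\to0$, the ratio $C/(r^2/2)$ tends to 1. Under SETH, no certifier that works in all dimensions can therefore run in time $e^{(1-\eta)r^2/2}\mathrm{poly}(s)$. In high dimension, the Monte Carlo ceiling $\sigma\sqrt{2\ln n}$ has the optimal leading constant among all algorithms with running time $n\cdot\mathrm{poly}(s)$.

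### 4.4 Certified Accuracy and Average Robustness Radius

We next allow a method to share work across $m$ points and to certify only some of them. A *batch certifier* receives one network and a list of points, possibly with repetitions, and marks a subset. Each point that is not robust may be marked with probability at most $\alpha$. For a classifier that is correct at all points, the marked fraction is the certified accuracy. Marking at random already achieves expected certified accuracy $\alpha$.

**Theorem 4.6.** *Assume SETH. Fix rational $\kappa,\mu>0$ and $\alpha,\eta\in(0,1)$, and let $m=2^{\lceil\mu d\rceil}$. Suppose a batch certifier for radius $\sigma\sqrt{\kappa d}$ runs on networks with one hidden layer in time*

$$m\,e^{(1-\eta)C}\,\mathrm{poly}(s),$$

*where $s$ bounds the size of the network and of each point. Then, for infinitely many $d$, there are such a network with $f\equiv A$ and a list of $m$ points on which its expected certified accuracy is below $\alpha+1/d$.*

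*Proof.* Suppose the conclusion fails. We solve $k$-SAT faster than SETH allows.

**[Construction]** Put $\zeta=\eta/6$ and

$$N_0=\lceil\mu d\rceil-\lceil\log_2(4d)\rceil,\qquad N_1=\lfloor(1-3\zeta)C/\ln2\rfloor.$$

Given a formula with $N$ variables, take the least $d$ with $N_0+N_1\ge N$. Pad the formula with $O(1)$ variables to obtain equality.

We use Lemma 4.3 twice, with loss parameter $\zeta$ and block length $\Theta(\ln d)$. With the given $\kappa$, a $1-\zeta$ fraction of the coordinates carries $N_1$ variables. With a sufficiently large constant in place of $\kappa$, the remaining coordinates carry the other $N_0$ variables. Build $f$ by Lemma 4.4.

For each assignment $j$ of the $N_0$ variables, let $x_j$ contain its codewords in the second group of coordinates and zeros in the first. There are $m_0=2^{N_0}\le m/(4d)$ such points. If the formula is unsatisfiable, then $f\equiv A$. If it is satisfiable, the argument of Thm. 4.5 shows that, with probability $1-o(1)$, some $x_{j^*}$ is not robust: the point supplies $N_0$ variables of a satisfying assignment, and the perturbation supplies the rest.

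**[Testing all points]** Run the batch certifier for $U=d^4$ rounds. Round $t$ uses a probability vector $w^t$ on the $m_0$ points. Form a list of length $m$ with at least $\lfloor(m-m_0)w_j^t\rfloor+1$ copies of each $x_j$. Let $y_j^t\in[0,1]$ be the marked fraction of these copies. The marked fraction of the whole list is at most $\langle w^t,y^t\rangle+m_0/m$.

Choose $w^t$ by exponential weights, with $y^t$ as the loss vector. For every loss sequence, this rule satisfies [24, Thm. 2.2]

$$\min_j\frac1U\sum_ty_j^t\ \ge\ \frac1U\sum_t\langle w^t,y^t\rangle-\sqrt{\frac{\ln m_0}{2U}}. \tag{5}$$

The last term is $o(1/d)$. Keeping the weights to $\mathrm{poly}(d)$ bits adds a further $o(1/d)$.

If the formula is unsatisfiable, each $\langle w^t,y^t\rangle$ has conditional expectation at least $\alpha+\frac3{4d}$. By the Azuma–Hoeffding inequality, the left side of Eq. (5) exceeds $\alpha+\frac1{2d}$ with probability $1-o(1)$.

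If $x_{j^*}$ is not robust, each $y_{j^*}^t$ has conditional expectation at most $\alpha$. The left side is then below $\alpha+\frac1{2d}$ with probability $1-o(1)$.

This decides satisfiability in time

$$2^{N_0}e^{(1-\eta)C}\,\mathrm{poly}(N)\le2^Ne^{-\eta C/2}\,\mathrm{poly}(N).$$

The ratio $C/N$ tends to a positive constant independent of $k$, contradicting SETH. ∎

**(Remark)** Suppose a method with this running time reports radii up to a cap $R_{\max}$, each valid with probability at least $1-\alpha$. Mark the points whose reported radius is at least $R=\sigma\sqrt{\kappa d}$. On the instances of Thm. 4.6, its expected average radius is at most $R+(\alpha+1/d)R_{\max}$, although every ideal radius is infinite.

### 4.5 Other Noise Distributions and Threat Models

RS is also used with other noise and other norms [25, 26]. Let the noise coordinates be independent with density $w$. Let $S=\{\delta:\sum_i\mathrm{cost}(\delta_i)\le\kappa d\}$, in one of the following settings.

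- **Continuous.** The noise is standard Gaussian or Laplace. The cost is $|t|^p$ with $1\le p<\infty$. For $\ell_\infty$, it is 0 on $[-\kappa,\kappa]$ and infinite elsewhere.
- **Discrete.** Coordinates are integers modulo a fixed number. The probabilities $w$ are positive, rational and nonuniform. The cost is $\mathbf 1[t\ne0]$.

Call a finitely supported law $\pi$ *admissible* if $X\sim\pi$ has expected cost at most $\kappa$. Redefine

$$c=\sup_{\pi\text{ admissible}}I(X;X+Z),\qquad C=cd,$$

where $Z\sim w$ is independent of $X$. This is the capacity of the noise under the cost constraint.

The ideal certificate is now specified by a rational threshold $\beta>0$ satisfying (T), supplied as part of the input. Completeness means acceptance whenever $1-p_A\le(1-2\varepsilon)\beta$.

**Theorem 4.7.** *In each of these settings, the optimal number of forward passes is $e^{(1+o(1))C}$, and $\omega_{\rm cert}=\omega_{\rm sat}$. Under SETH, no exponent $\omega<1$ is attainable for ReLU networks with two hidden layers.*

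*Proof.* We provide replacements for the Gaussian choice of $Q$ and for Lemma 4.3.

Write $q_\pi\le1$ for the density of $X+Z$, and $I(\pi)$ for the mutual information. For a density $q$, put

$$D(\pi,q)=\mathbb E\ln\frac{w(Z)}{q(X+Z)}.$$

This is linear in $\pi$ and at least $I(\pi)$, with equality at $q=q_\pi$. By continuity, $c$ is approached by laws with rational atoms and weights and with expected cost strictly below $\kappa$.

**[Sampling distribution]** Let $\nu$ be the Cauchy density, or the uniform law in the discrete setting. Fix a rational $\xi\in(0,\frac12]$. Since $\mathbb E|X+Z|$ is uniformly bounded, $c$ is finite, and there is a compact set $\Omega$ such that

$$\mathbb E\Big[\ln\frac1{\xi\nu(X+Z)};\ X+Z\notin\Omega\Big]\le\xi$$

for all admissible $\pi$. In the discrete setting, take the whole alphabet.

Choose $0<\zeta\le\xi\min_\Omega\nu$ and a rational admissible $\pi_0$ with $I(\pi_0)\ge c-\zeta^2$. Set $q_1=(1-\xi)q_{\pi_0}+\xi\nu$.

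For any admissible $\pi$, let $\bar q=(1-\zeta)q_{\pi_0}+\zeta q_\pi$. The corresponding mixture of input laws is admissible, so

$$c\ge(1-\zeta)(c-\zeta^2)+\zeta D(\pi,\bar q).$$

Hence $D(\pi,\bar q)\le c+\zeta$. We also have $\bar q\le q_1/(1-\xi)$ on $\Omega$, and $\bar q/q_1\le1/(\xi\nu)$ everywhere. Together these give $D(\pi,q_1)\le c+4\xi$.

Let $Q$ be the product of $d$ copies of $q_1$, shifted by $x$. For $\delta\in S$, take $\pi$ to be the empirical law of its coordinates. Then $\ln(p_\delta/q)$ has mean at most $(c+4\xi)d$ under $P_\delta$. Since $\xi\nu\le q_1\le1$, its $i$-th summand has variance

$$O\big(1+\ln^2(1+|\delta_i|)\big)=O\big(1+\mathrm{cost}(\delta_i)\big).$$

The total variance is $O(d)$. Chebyshev's inequality gives (Q) with $\ln M=(c+4\xi)d+O(\sqrt d)$.

**[Code]** Choose a rational $\pi$ with expected cost below $\kappa$, and a number $\tau$ with $(1-\eta)c<\tau<I(\pi)$. Draw all codeword coordinates independently from $\pi$, and put

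$$h_a(y)=\sum_{i=1}^b\ln\frac{w(y_i-\delta_{a,i})}{q_\pi(y_i)}-\tau b.$$

For $y=\delta_a+z$, the summands are independent, have mean $I(\pi)$, and are $O(1+|z_i|)$. Chernoff bounds show that, except with probability $e^{-\Omega(b)}$, the codeword costs at most $\kappa b$, $h_a(y)\ge2$, and $\max_i|y_i|\le b$. All scores are then $O(b^2)$.

For $a'\ne a$, we have $\mathbb E[e^{h_{a'}(y)}\mid y]=e^{-\tau b}$. By Markov's inequality and a union bound, all these scores are at most $-1$, except with probability $e^{-\Omega(b)}$.

Each summand is $O(1)$-Lipschitz in $y_i$. One additional hidden layer of size $\mathrm{poly}(b)$ thus computes all scores to within 1 on $[-b,b]^b$. This gives Lemma 4.3 with scores that are affine in that layer, and Lemma 4.4 applies on top of it.

**[Conclusion]** Lemma 4.1 gives the upper bound on forward passes.

For the lower bound, use the code with $b=d$. Draw $a$ uniformly, and let the classifier output $B$ exactly on the inputs that spell $a$. With probability $1-o(1)$, the origin is not robust. The $2^\ell$ possible sets are disjoint, so the coupling from Thm. 4.2 gives $n\ge(\frac13-o(1))2^\ell$.

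Both reductions of Thm. 4.5 carry over, with two details to check. First, in the continuous setting $q_1\le1$, so a sample lies within distance $t$ of a hyperplane with probability $O(t\sqrt d)$. Polynomial precision therefore still suffices.

Second, the hardness reduction must supply a valid $\beta$. The divergence $\mathrm{KL}(P_\delta\|P_0)$ is at most some $\Delta=\mathrm{poly}(d)$ on $S$. By data processing, $P_\delta(W)\ge\frac14$ implies $P_0(W)\ge e^{-4(\Delta+1)}$. A threshold with polynomially many bits thus satisfies (T).

Letting $\xi,\eta\to0$ completes the proof. ∎

## 5 Evaluation

We ran no experiments. Table 1 evaluates the leading exponents to show where the two costs differ.

**Table 1.** The optimal exponent $C$ and the exponent $r^2/2$ of the standard procedure.

| $R/\sigma$ | $d=8$ | $d=32$ | $d=3072$ (CIFAR-10) | $d=150528$ (ImageNet) | $r^2/2$ |
|---|---|---|---|---|---|
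| 4 | 4.39 | 6.49 | 7.98 | 8.00 | 8 |
| 8 | 8.79 | 17.58 | 31.67 | 31.99 | 32 |

When $r^2$ is comparable to $d$, Algo. 1 saves a factor exponential in $d$. At image dimensions the exponents nearly coincide, and its lower-order factors outweigh the gain. There the lower bounds are the relevant result: no method can improve substantially on the standard exponent for all networks, unless SETH fails.

For $\ln n\ll d$, reducing the budget from $n$ to $n^t$ retains a fraction $\sqrt t+o(1)$ of the ceiling in Eq. (3). Going from $10^5$ to $10^3$ samples gives $\sqrt{3/5}\approx0.77$. This has the order of magnitude reported in [1]. It is a leading-order figure for the ceiling, however, and does not predict the average on a particular dataset.

## 6 Conclusion

We determined the exponent of the cost of an RS certificate. In forward passes, it is the Shannon capacity of the smoothing noise. A polynomial speedup from reading the weights exists exactly when circuit satisfiability has one. Under SETH there is none, even for one hidden layer, and sharing work across a dataset does not provide one either.

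These results are asymptotic and hold for a fixed tolerance, so they do not settle the finer $1/\sqrt n$ correction studied in [1]. They also concern the worst case. Under SETH, a polynomial saving for the same smoothed classifier must use additional properties of trained networks, or relax point-wise soundness as calibrated methods do.
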